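\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amssymb,amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\def\bbR{\mathbb{R}}
\def\dx{\mathrm{d}x}
\def\KL{\mathrm{KL}}
\def\ii{\mathrm{i}}
\def\He{\mathrm{He}}
\def\calS{\mathcal{S}}

\title{Maximum entropy bounds on mixtures of $k$ equal-covariance Gaussians:
order $2^k$ is necessary and sufficient for a uniformly bounded gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moments of a density up to order $D$ yield an upper bound on its differential entropy.
For a Gaussian mixture, the gap of the best such bound is the Kullback-Leibler divergence from the mixture to the polynomial exponential family of order $D$.
We prove that, over mixtures of $k$ Gaussians with a common covariance matrix in any fixed dimension, this gap is uniformly bounded if and only if $D\ge 2^k$.
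For univariate mixtures with a common variance, the least order that guarantees a gap of at most $\epsilon$ is $\Theta(2^k\log^3(1/\epsilon))$, with absolute constants, for all $k\ge2$ and $\epsilon\le 1/(3\log k)$.
We also give two examples.
The equal-weight, unit-variance mixture with means $2,4,\ldots,2^k$ keeps a gap $\Omega(k)$ up to order $e^{\sqrt k/25}$.
With unrestricted variances, no finite order gives a uniformly bounded gap, even for two components.
\end{abstract}

\section{Introduction}

The moments of a Gaussian Mixture Model (GMM) $m$ are easy to compute.
Its entropy $H(m)=-\int m\log m$ and its Kullback-Leibler (KL) divergence $\KL(m:m')=\int m\log(m/m')$ to another mixture are not, and one usually settles for bounds.
Nielsen and Sun~\cite{NS} use the upper envelope of the weighted components to locate the entropy of a univariate $k$-component mixture within $\log k$, whatever its parameters.
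They also describe two other approaches, with no guarantee on the error.
One is the {\em Maximum Entropy Upper Bound} (MEUB) computed from the mean and the covariance~\cite[Section~3]{NS}.
The other replaces each mixture by a single density of a {\em Polynomial Exponential Family} (PEF) of high order, so that the KL divergence becomes a Bregman divergence~\cite[Section~5]{NS}.
We ask how high the order must be before these approaches have a guarantee comparable to $\log k$.

Both are governed by the same quantity.
Call a real polynomial $P$ on $\bbR^d$ {\em admissible} if $\int e^{-P}\le1$.
The PEF of order $D$ consists of the densities $e^{-P}$ with $\deg P\le D$.
Define
\begin{equation}
U_D(m)=\inf\{E_m[P]\ :\ P\text{ admissible},\ \deg P\le D\},\qquad \Delta_D(m)=U_D(m)-H(m).
\end{equation}
Both are $+\infty$ for $D\le1$, and $U_2$ is the MEUB.
The {\em gap} $\Delta_D(m)$ is the infimum of $\KL(m:p)$ over the densities $p$ of the PEF of order $D$.
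Write $q\sim_D m$ when $q$ is a density with $E_q|x|^D<\infty$ and $E_q[P]=E_m[P]$ for all $P$ of degree at most $D$.
The following duality is classical (see, e.g.,~\cite{Junk}), and Appendix~\ref{sec:dual} recalls a proof.

\begin{lemma}\label{lem:dual}
For every GMM $m$ and every $D\ge2$, we have $U_D(m)=\sup\{H(q):q\sim_D m\}$.
\end{lemma}

Thus any upper bound on the entropy that holds for all densities and depends only on the moments up to order $D$ is at least $U_D$.

Several such bounds have appeared since~\cite{NS}.
Nielsen and Nock~\cite{NN} obtain one from each even moment (and further bounds from odd absolute moments).
Alghamdi and Calmon~\cite{AC} build a decreasing sequence of moment bounds that converges to the entropy of any fixed light-tailed density.
Nielsen~\cite{N21} turned the PEF approach into a fast heuristic for the Jeffreys divergence, and found that it works best with few modes.
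Approximation rates for PEFs are known for smooth log-densities on a compact interval~\cite{BS}, and polynomial approximations of the entropy of a fixed GMM are studied in~\cite{DP}.
To our knowledge, no earlier work determines an order that suffices for {\em all} means and weights.
Two facts suggest that order $2k$ might do.
A PEF density of order $2k$ can have $k$ modes~\cite{N21}, and $2k$ moments identify a univariate GMM among those with $k$ components and a common variance~\cite{Lindsay}.

In this work, we show that the required order is exponential in $k$, and we find it exactly.
Let $G_d(k,D)$ be the supremum of $\Delta_D(m)$ over the $d$-variate GMMs with at most $k$ components and a {\em common covariance matrix}, and let $G=G_1$.
This class contains the Gaussian kernel density estimators on $k$ points.
Theorem~\ref{thm:threshold} states that
\begin{equation}
\boxed{G_d(k,D)<\infty\quad\Longleftrightarrow\quad D\ge2^k.}
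\end{equation}
For univariate mixtures and $k\ge2$, Theorem~\ref{thm:rate} shows that order $O(2^k)$ gives a gap $O(\log k)$, comparable to that of the envelope method.
It also shows that a gap $\epsilon\le1/(3\log k)$ takes order $\Theta(2^k\log^3(1/\epsilon))$.
Our lower bounds concern moment bounds and PEF approximations.
They do not restrict methods that use the mixture structure, such as the envelope method or that of~\cite{MK}.

Section~\ref{sec:lower} proves the lower bounds and studies three special cases.
Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:concl} lists what remains open.
Appendix~\ref{sec:peak} constructs the polynomials used for Theorem~\ref{thm:rate}.

Throughout, $\phi$ is the standard normal density, and $c,C$ are positive absolute constants that may change from line to line.
Since $\Delta_D$ is invariant under invertible affine maps, we take the common covariance to be the identity.
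We use Gibbs' inequality $H(q)\le-E_q[\log p]$ for densities $p,q$, and the standard bounds
\begin{equation}\label{eq:mix}
\sum_j w_jH(p_j)\le H\Big(\sum_j w_jp_j\Big)\le\sum_j w_jH(p_j)-\sum_j w_j\log w_j.
\end{equation}

\section{A generic order-halving construction\label{sec:lower}}

Mixtures in this section are univariate unless stated otherwise.
Since $\max(-P,0)\le e^{-P}$, an admissible $P$ and a density $m\le1$ satisfy
\begin{equation}\label{eq:abs}
E_m[\max(-P,0)]\le1,\qquad E_m|P|\le E_m[P]+2.
\end{equation}

\subsection{Adding a remote component}

We show that a single remote component, however light, uses up half of the available order.
Fix a unit-variance GMM $m$, a weight $w\in(0,1)$ and an integer $n\ge0$.
For $L\ge1$, let
$$
m_L(x)=(1-w)m(x)+w\phi(x-L).
$$
Every polynomial of degree at most $2n+1$ can be written uniquely as
$$
P(x)=A(x)\left(1-\frac xL\right)^{n+1}+B(x-L)\left(\frac xL\right)^{n+1},\qquad \deg A,\deg B\le n.
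$$
Indeed, the two powers are coprime of degree $n+1$, so the linear map $(A,B)\mapsto P$ is injective, and the dimensions agree.
The norm $\|(A,B)\|=(1-w)E_m|A|+wE_\phi|B|$ controls the coefficients of $A$ and $B$, since the space is finite-dimensional.
Expanding the powers therefore gives
\begin{equation}\label{eq:split}
|P(x)-A(x)|+|P(L+x)-B(x)|\le\frac KL\,\|(A,B)\|\,(1+|x|)^{2n+1}\qquad(x\in\bbR),
\end{equation}
where $K$ depends only on $m$, $w$ and $n$.

Suppose that $u=\liminf_{L\to\infty}U_{2n+1}(m_L)$ is finite.
Along a sequence $L\to\infty$, choose admissible polynomials $P_L$ of degree at most $2n+1$ with $E_{m_L}[P_L]\to u$.
By~(\ref{eq:abs}), $E_{m_L}|P_L|$ is bounded.
By~(\ref{eq:split}), it is at least $(1-O(1/L))\|(A_L,B_L)\|$.
Hence a subsequence of $(A_L,B_L)$ converges to some $(A,B)$.
By~(\ref{eq:split}) again, $P_L\to A$ and $P_L(L+\cdot)\to B$ pointwise, and $u=(1-w)E_m[A]+wE_\phi[B]$.
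Fatou's lemma shows that $A$ and $B$ are admissible, so
$$
u\ge(1-w)U_n(m)+wH(\phi).
$$
This also holds if $u=\infty$. For $n\le1$ no admissible $A$ exists, so $u=\infty$ is the only possibility.
By~(\ref{eq:mix}), $H(m_L)\le(1-w)H(m)+wH(\phi)+h(w)$, where $h$ is the binary entropy.
Subtracting, we get
\begin{equation}\label{eq:halve}
\liminf_{L\to\infty}\Delta_{2n+1}(m_L)\ge(1-w)\Delta_n(m)-h(w).
\end{equation}
Letting $w\to0$ and taking the supremum over $m$ gives $G(k+1,2n+1)\ge G(k,n)$.
Since $G(1,1)=\infty$, induction gives $G(k,2^k-1)=\infty$.

Multiplying both $m$ and $q\sim_D m$ by a standard normal density in $d-1$ further variables preserves the relation $\sim_D$ and the difference of entropies.
So $G_d\ge G$ by Lemma~\ref{lem:dual}.
As $G$ is nonincreasing in $D$, we have proved:

\begin{lemma}\label{lem:halve}
For all $k\ge1$ and $D\ge0$, $G(k+1,D)\ge G(k,\lfloor D/2\rfloor)$.
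Moreover, $G_d(k,D)=\infty$ for all $d\ge1$ and $D<2^k$.
\end{lemma}

Small weights are not needed for the second statement.
By~(\ref{eq:halve}) and the same induction, $\Delta_{2^k-1}$ is unbounded as a function of the means for any prescribed positive weights.

\subsection{A lower bound at every order}

By Lemma~\ref{lem:halve}, it is enough to bound $G(2,n)$ from below for $n\ge2$.
Let $N$ be the even integer with $n<N\le n+2$, let $a=N^{1/6}$, and take
$$
m(x)=\tfrac12\phi(x-a)+\tfrac12\phi(x+a)=\phi(x)e^{-a^2/2}\cosh(ax),\qquad
\psi(x)=\frac{\He_N(\sqrt2x)\,e^{-x^2}}{\sqrt{N!}},
$$
where $\He_N$ is the probabilists' Hermite polynomial.
The function $\psi$ is orthogonal to all polynomials of degree less than $N$.
Cram\'er's inequality $|\He_N(u)|\le1.09\sqrt{N!}\,e^{u^2/4}$ \cite[22.14.17]{AS} gives $|\psi|\le3\phi\le3e^{a^2/2}m$.
In particular, $\int\psi^2/m\le9e^{a^2/2}$.

Let $J=\int\psi\log m=\int\psi(x)\log\cosh(ax)\dx$.
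The Fourier transforms of $\psi$ and of $(\log\cosh ax)''$ are, respectively,
$$
\hat\psi(\xi)=(-1)^{N/2}\sqrt{\frac{\pi}{2^NN!}}\;\xi^Ne^{-\xi^2/4}
\qquad\text{and}\qquad\frac{\pi\xi}{\sinh(\pi\xi/2a)}.
$$
Neither changes sign. Two integrations by parts and Parseval's identity thus give
$$
|J|=\int_0^\infty\frac{|\hat\psi(\xi)|}{\xi\sinh(\pi\xi/2a)}\,\mathrm{d}\xi.
$$
The function $\log|\hat\psi|$ is maximal at $\sqrt{2N}$, and its second derivative is at least $-1$ beyond that point.
By Stirling's formula, $|\hat\psi|\ge cN^{-1/4}$ on $[\sqrt{2N},\sqrt{2N}+1]$.
Hence $|J|\ge J_0:=\exp(-CN^{1/3})$.

Put $t=-\mathrm{sign}(J)\,J_0e^{-a^2/2}/18$.
Then $q=m+t\psi$ is a density and $q\sim_n m$.
Since $\KL(q:m)\le t^2\int\psi^2/m$, we have
$$
H(q)-H(m)=-tJ-\KL(q:m)\ge\frac{J_0^2e^{-a^2/2}}{36}\ge\exp(-Cn^{1/3}).
$$
By Lemma~\ref{lem:dual}, this is a lower bound on $G(2,n)$.
Taking $n=\lfloor D/2^{k-2}\rfloor$ and applying Lemma~\ref{lem:halve} $k-2$ times, we obtain:

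\begin{lemma}\label{lem:lowrate}
For all $k\ge2$ and $D\ge2^k$, $G(k,D)\ge\exp\left(-C(D/2^k)^{1/3}\right)$.
\end{lemma}

\subsection{Case studies}

\subsubsection{The case of means in geometric progression}

The halving construction gives no control on the size of the means.
We now show that a superpolynomial order is already needed for
\begin{equation}\label{eq:geo}
m(x)=\frac1k\sum_{j=1}^k\phi(x-2^j),
\end{equation}
whose means are integers with $O(k)$ bits.
Let $k$ be large, let $D\le e^{\sqrt k/25}$, and let $P$ be admissible of degree at most $D$.
We claim that $E_m[P]\ge k/20$, so we may assume that $E_m[P]\le k$.

On $I_j=[2^j-1,2^j+1]$ we have $m\ge1/(5k)$, so $\int_{I_j}|P|\le5k(k+2)$ by~(\ref{eq:abs}).
Expanding $P$ in Legendre polynomials gives $\max_{I_j}|P|\le\frac12(D+1)^2\int_{I_j}|P|$.
Thus $|P|\le M:=3k(k+2)(D+1)^2$ on $I_1,\ldots,I_k$.
The function $u=\max(0,\log(|P|/M))$ is continuous and subharmonic on $\mathbb C$, and vanishes on these intervals.
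Let $V(j)=\max_{|z|\le2^j}u(z)$.
Bernstein's lemma~\cite[Theorem~5.5.7]{Ransford} on $I_1$ gives $|P(z)|\le M(2|z-2|+1)^D$, so $V(k)\le kD$.

Let $t=\lfloor\sqrt k\rfloor$, $1\le i\le k-2t$ and $R=2^{i+2t}$.
On the disc $|z|\le R$, consider the Green potential
$$
W(z)=\sum_{j=i+1}^{i+t}\frac12\int_{I_j}\log\frac{|R^2-zx|}{R|z-x|}\,\dx.
$$
It is continuous, harmonic off these $t$ intervals, and zero on $|z|=R$.
The integrand is within $\log2$ of $\log(R/|z-x|)$.
If $z$ lies in one of the intervals, that interval contributes at most $\log(2R)+1\le k$.
Each other interval is at distance at least $2^i$ from $z$ and contributes at most $2t$.
So $W\le3k$ on the intervals.
If $|z|\le2^i$, then $|z-x|\le2^{i+t+1}$, and $W(z)\ge t(t-2)\log2\ge k/2$.
The maximum principle gives $u\le V(i+2t)(1-W/(3k))$ on the disc, and hence
$$
V(i)\le\tfrac56\,V(i+2t).
$$
Iterating, $V(\lfloor k/2\rfloor)\le(5/6)^{\sqrt k/4-1}kD\le1$, because $\frac14\log\frac65>\frac1{25}$.

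We now have $|P|\le eM=e^{O(\sqrt k)}$ on $|z|\le2^{\lfloor k/2\rfloor}$.
By Cauchy's estimate for $P'$, the polynomial $P$ varies by at most $1$ on $I=[-2^{k/3},2^{k/3}]$.
Admissibility then forces $P\ge\frac k3\log2-1$ on $I$.
Since $\int_I m\ge\frac14$, inequality~(\ref{eq:abs}) yields $E_m[P]\ge\frac14(\frac k3\log2-1)-1\ge k/20$, as claimed.
Together with $H(m)\le\log k+H(\phi)$, this proves:

\begin{proposition}
For all sufficiently large $k$ and all $D\le e^{\sqrt k/25}$, the mixture~(\ref{eq:geo}) satisfies $\Delta_D(m)\ge k/25$.
\end{proposition}

Here $\Delta_2(m)=O(k)$, so all these moments reduce the gap of the MEUB by at most a constant factor.

\subsubsection{The case of unequal variances}

Let $\phi_\sigma$ be the centered normal density of variance $\sigma^2$, let $m_\sigma=\frac12\phi+\frac12\phi_\sigma$, and fix $D\ge2$.
Take bounded functions $\chi_1,\ldots,\chi_D$ supported in $[-1,1]$ with $\int x^i\chi_j(x)\dx=\delta_{ij}$ for $0\le i\le D$.
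If $\sigma_0\le1$ is small enough, then for all $\sigma\le\sigma_0$ the function
$$
\chi=\sum_{j=1}^D\left(E_{\phi_\sigma}[x^j]-E_{\phi_{\sigma_0}}[x^j]\right)\chi_j
$$
satisfies $|\chi|\le\phi$.
So $q=\frac12(\phi+\chi)+\frac12\phi_{\sigma_0}$ is a density, $q\sim_D m_\sigma$, and $q\le1/\sigma_0$.
Thus $U_D(m_\sigma)\ge H(q)\ge\log\sigma_0$, whereas $H(m_\sigma)\to-\infty$ as $\sigma\to0$ by~(\ref{eq:mix}).
Some restriction on the variances is therefore necessary:

\begin{proposition}
For every $D\ge2$, $\Delta_D(\frac12\phi+\frac12\phi_\sigma)\to\infty$ as $\sigma\to0$.
\end{proposition}

\subsubsection{The case of the Kullback-Leibler divergence}

Let $m'$ be the Gaussian with the same mean and variance as $m$, and let $D\ge2$.
Every $q\sim_D m$ satisfies $\KL(q:m')=H(m')-H(q)$.
By Lemma~\ref{lem:dual},
$$
\KL(m:m')-\inf_{q\sim_D m}\KL(q:m')=\Delta_D(m).
$$
All the lower bounds above thus also limit what the moments of a density reveal about its KL divergence to a single Gaussian.
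Suppose further that the PEF of order $D$ contains a density $p\sim_D m$.
Then $U_D(m)\le-E_m[\log p]=H(p)\le U_D(m)$.
So the Bregman divergence $\KL(p:m')$ between the two moment-matched PEF densities underestimates $\KL(m:m')$ by exactly $\Delta_D(m)$.

\section{Upper-bounding the gap of the maximum entropy bound\label{sec:upper}}

\subsection{Order $2^k$ suffices in every dimension}

Let $m(x)=\sum_{j=1}^kw_j\phi(x-\mu_j)$ on $\bbR^d$.
Choose a maximal subset $\calS$ of the means with pairwise distances at least $1$, and let $\delta(x)$ be the distance from $x$ to $\calS$.
By maximality, $\delta(\mu_j)\le1$ for all $j$.
For $a\in\calS$, list the other points $b_1,b_2,\ldots$ of $\calS$ so that the distances $r_j=|b_j-a|\ge1$ are nondecreasing.
Define
$$
P_a(x)=|x-a|^2\prod_{j=1}^{|\calS|-1}\left(\frac{|x-b_j|}{r_j}\right)^{2^j}.
$$
This is a nonnegative polynomial of degree $2^{|\calS|}\le2^k$. We claim that
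\begin{equation}\label{eq:sandwich}
2^{-2^k}\delta(x)^2\le\sum_{a\in\calS}P_a(x)\le k\,(2+\delta(x))^{2^k}.
\end{equation}
For the left inequality, let $a$ be a point of $\calS$ nearest to $x$.
Then $r_j\le|x-a|+|x-b_j|\le2|x-b_j|$, so every ratio in $P_a(x)$ is at least $\frac12$.

For the right inequality, fix $a$ and put $s=2+\delta(x)$.
If $a$ is nearest to $x$, then $|x-a|$ and all the ratios are at most $s$.
Otherwise some $b_j$ is nearest to $x$, and the triangle inequality gives
$$
|x-a|\le r_js,\qquad
\frac{|x-b_l|}{r_l}\le
\begin{cases}
r_js&\text{if }l<j,\\
s/r_j&\text{if }l=j,\\
s&\text{if }l>j.
\end{cases}
$$
The total exponent of $r_j$ is $2+\sum_{l<j}2^l-2^j=0$.
In both cases $P_a(x)\le s^{2^k}$, which proves~(\ref{eq:sandwich}).

Now let $q\sim_{2^k}m$. The middle term of~(\ref{eq:sandwich}) has the same expectation under $q$ and $m$, so
$$
E_q[\delta^2]\le v:=k\,2^{2^k}E_\phi\left[(3+|x|)^{2^k}\right].
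$$
Apply Gibbs' inequality with the equal-weight mixture of the Gaussians $N(a,\frac vdI)$, $a\in\calS$.
It gives $H(q)\le\log k+\frac d2\log(2\pi ev/d)$.
Since $H(m)\ge\frac d2\log(2\pi e)$, Lemma~\ref{lem:dual} shows that $\Delta_{2^k}(m)\le\log k+\frac d2\log(v/d)$.
This bound depends only on $k$ and $d$. With Lemma~\ref{lem:halve}, we conclude:

\begin{theorem}\label{thm:threshold}
Let $k,d\ge1$.
The gap $\Delta_D(m)$ is bounded over all $d$-variate GMMs with at most $k$ components and a common covariance matrix if and only if $D\ge2^k$.
\end{theorem}

\subsection{Tighter bounds at higher orders}

We return to $d=1$ and match Lemma~\ref{lem:lowrate}.
We will show that a density with the same moments as $m$ has nearly the same Stieltjes transform, and then pass to the entropy by Cauchy's formula.
The main ingredient is a polynomial that is large just off the real axis but small on every component.
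It is constructed in Appendix~\ref{sec:peak}.

\begin{lemma}\label{lem:peak}
There is an absolute constant $c_0>0$ with the following property.
For all $\mu_1,\ldots,\mu_k\in\bbR$ and every integer $n\ge1$, some real polynomial $p$ of degree at most $6\cdot2^kn$ satisfies
$$
|p(\ii y)|\ge\sinh(c_0y\sqrt n)\quad(0<y\le1),\qquad
\int p(x)^2\phi(x-\mu_j)\dx\le\frac{17n}{1+\mu_j^2}\quad(1\le j\le k).
$$
\end{lemma}

Let $m(x)=\sum_{j=1}^kw_j\phi(x-\mu_j)$ and $q\sim_D m$, and assume that $n=\lfloor D/(12\cdot2^k)\rfloor\ge8^6$. Set
$$
R=n^{1/6}\ge8,\quad y=\frac1R,\quad\eta=e^{-R^2/4},\quad
\kappa(x)=\frac1{\pi(1+x^2)},\quad\tau(x)=\sum_jw_j\kappa(x-\mu_j).
$$

\paragraph{The Stieltjes transforms are close.}
Let $S(z)=\int\frac{q(t)-m(t)}{t-z}\,\mathrm{d}t$.
We use the argument behind the Weyl disc of the classical moment problem~\cite{Akhiezer}.
Fix $z=x+\ii y$.
Apply Lemma~\ref{lem:peak} to the points $\mu_j-x$, and translate the polynomial back by $x$.
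This gives $p$ with $\deg p^2\le D$, $|p(z)|\ge\sinh(c_0n^{1/3})$ and $E_q[p^2]=E_m[p^2]\le17\pi n\,\tau(x)$.
The quotient $(p(z)^2-p(t)^2)/(t-z)$ is a polynomial in $t$ of degree less than $D$, so its integral against $q-m$ vanishes.
Hence $p(z)^2S(z)=\int\frac{p(t)^2(q(t)-m(t))}{t-z}\,\mathrm{d}t$, and
\begin{equation}\label{eq:S}
|S(x+\ii y)|\le\frac{2E_m[p^2]}{y\,|p(z)|^2}\le\frac{34\pi\,n^{7/6}}{\sinh^2(c_0n^{1/3})}\,\tau(x).
\end{equation}

\paragraph{A substitute for $\log m$ that is analytic in a strip.}
Let $z=x+\ii v$ with $|v|\le y$.
Since $|z^2-x^2|\le\frac14(1+x^2)$, we have $|\kappa(z)-\kappa(x)|\le\frac13\kappa(x)$.
Next, $\phi(z)=\phi(x)e^{v^2/2}e^{-\ii xv}$ has positive real part when $|x|\le R$.
When $|x|>R$, we have
$$
|\phi(z)|\le1.01\,\phi(x)\le\tfrac13e^{-x^2/4}\kappa(x)\le\tfrac13\eta\kappa(x).
$$
In both cases $\mathrm{Re}\,(\phi+\eta\kappa)(z)\ge\frac13\eta\kappa(x)$ and $|(\phi+\eta\kappa)(z)|\le1$.
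Averaging over the components, $m+\eta\tau$ has real part at least $\frac13\eta\tau(x)$ and modulus at most $1$.
Therefore $f=\log(m+\eta\tau)$ is analytic on the closed strip $|v|\le y$, and
\begin{equation}\label{eq:f}
|f(x+\ii v)|\le\frac{R^2}4+3+\log\frac1{\tau(x)}.
\end{equation}

\paragraph{Comparing the entropies.}
Gibbs' inequality with the density $e^f/(1+\eta)$ gives $H(q)\le-E_q[f]+\eta$.
Also $-E_m[f]\le H(m)$, because $f\ge\log m$.
So $H(q)-H(m)\le\eta+|\int f\,(q-m)|$.

For $\beta>0$, apply Cauchy's formula to $f(z)e^{-\beta z^2}$ on the boundary of the strip, and integrate against $q-m$.
The two boundary lines give conjugate contributions.
By~(\ref{eq:f}), $f$ grows logarithmically, so we may use Fubini's theorem and then let $\beta\to0$ by dominated convergence.
With~(\ref{eq:S}) and~(\ref{eq:f}), we get
$$
\left|\int f\,(q-m)\right|\le\frac1\pi\int|f(x+\ii y)|\,|S(x+\ii y)|\,\dx
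\le\frac{34\,n^{7/6}}{\sinh^2(c_0n^{1/3})}\left(\frac{n^{1/3}}4+3+H(\tau)\right).
$$
Finally, $H(\tau)\le\log k+\log(4\pi)$ by~(\ref{eq:mix}).
For $k\ge2$, it follows that $H(q)-H(m)\le C(\log k)\exp(-cn^{1/3})$.
Lemmas~\ref{lem:dual} and~\ref{lem:lowrate} now give the two inequalities below.
The last assertion follows from the upper bound, Lemma~\ref{lem:lowrate} and Theorem~\ref{thm:threshold}, since $\log k\le1/\epsilon$ and $\epsilon<1/2$.

\begin{theorem}\label{thm:rate}
There are absolute constants $c,C>0$ such that, for all $k\ge2$ and $D\ge C2^k$, the worst-case gap over univariate GMMs with at most $k$ components and a common variance satisfies
$$
\exp\left(-C(D/2^k)^{1/3}\right)\le G(k,D)\le C(\log k)\exp\left(-c(D/2^k)^{1/3}\right).
$$
For $0<\epsilon\le1/(3\log k)$, the least $D$ with $G(k,D)\le\epsilon$ is $\Theta\left(2^k\log^3(1/\epsilon)\right)$, with absolute implied constants.
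\end{theorem}

\section{Concluding remarks and perspectives\label{sec:concl}}

For univariate GMMs with a common variance, our results confirm the observation of~\cite{NS} that a mixture can be approximated arbitrarily well by one PEF density.
The approximation holds in the sense of $\KL(m:p)$, uniformly in the means and weights.
Its worst-case cost, however, is exponential.
The envelope method guarantees a gap $\log k$ with $O(k)$ pieces, while a moment bound of order below $2^k$ guarantees no finite gap.

Three questions remain open.
First, we do not know whether the factor $\log k$ in Theorem~\ref{thm:rate} can be removed.
For a constant gap, it leaves the required order between $2^k$ and $O(2^k(\log\log k)^3)$.
Second, at the threshold itself our proof only gives $G(k,2^k)=O(k2^k)$.
Third, the lower bound of Theorem~\ref{thm:rate} holds in every dimension, but our proof of the upper bound is univariate.

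\appendix

\section{The maximum entropy bound is the best moment bound\label{sec:dual}}

We prove Lemma~\ref{lem:dual}.
If $q\sim_D m$ and $P$ is admissible of degree at most $D$, then $H(q)\le E_q[P]=E_m[P]$ by Gibbs' inequality.

Conversely, let $t(x)$ be the vector of monomials of degrees $1$ to $D$.
Let $\Phi(v)$ be the supremum of $H(q)$ over the densities with $E_q|x|^D<\infty$ and $E_q[t]=v$.
The function $\Phi$ is concave, and $\Phi<\infty$ by the Gaussian bound.
Small bounded perturbations of $m$ on the unit cube realize every $v$ near $v_0=E_m[t]$, so $\Phi$ is finite there.
Thus $\Phi$ has a supergradient $\theta$ at $v_0$.
Put $P=\theta^\top t$ and $Z_R=\int_{|x|\le R}e^{-P}$, and let $q_R$ be the density $e^{-P}/Z_R$ on $|x|\le R$. Then
$$
E_{q_R}[P]+\log Z_R=H(q_R)\le\Phi(v_0)+E_{q_R}[P]-E_m[P].
$$
Letting $R\to\infty$ shows that $Z=\int e^{-P}$ is finite and that $E_m[P+\log Z]\le\Phi(v_0)$.
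Since $P+\log Z$ is admissible, $U_D(m)\le\Phi(v_0)$.

\section{Peak polynomials whose degree doubles with each component\label{sec:peak}}

We prove Lemma~\ref{lem:peak}.
A Chebyshev polynomial handles the means near the origin.
Each further mean receives a zero of high multiplicity, balanced by a zero on the other side of the origin so that the earlier means are not affected.

\paragraph{Construction.}
Order the means so that $|\mu_1|\le\cdots\le|\mu_k|$.
Let $A=10^4$ and $s_j=A2^j\sqrt n$.
Let $j_0$ be the largest $j$ with $|\mu_j|\le s_j$, or $0$ if there is none.
Put $r_{j_0}=s_{j_0}$, and $r_j=|\mu_j|$ for $j>j_0$.
The sequence $(r_j)_{j\ge j_0}$ is nondecreasing, $r_j\ge s_j$, and $|\mu_j|\le r_{j_0}$ for $j\le j_0$.

We define polynomials $P_j$ of degree $N_j$ for $j_0\le j\le k$. The first is the Chebyshev polynomial
$$
P_{j_0}(x)=T_{N_{j_0}}\left(\frac x{2s_{j_0}}\right),\qquad N_{j_0}=2^{j_0+1}n+1.
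$$
It has modulus at most $1$ on $[-2s_{j_0},2s_{j_0}]$, and at most $\max(1,|x|/s_{j_0})^{N_{j_0}}$ on $\bbR$.
At step $j>j_0$, write
$$
N=N_{j-1},\qquad\theta=\frac{r_{j-1}}{r_{j-1}+r_j}\le\frac12,\qquad
a=\lceil(1-\theta)N\rceil,\qquad b=\left\lceil\frac{a\,r_{j-1}}{r_j}\right\rceil,
$$
and set $P_j=P_{j-1}F_j$, where
$$
F_j(x)=(1-u)^a(1-v)^b,\qquad u=\frac x{\mu_j},\qquad v=-\frac ab\,u.
$$
We have $a\le N$ and $\theta N\le b\le\theta N+2$, so $N\le a+b\le N+3$.
Thus $N_j+3\le2(N_{j-1}+3)$, which gives $N_j\le6\cdot2^jn$.
As $N_{j_0}$ is odd, $P_k(0)=0$. We take $p(x)=P_k(x)/x$.

\paragraph{The value at $\ii y$.}
Clearly $|F_j(\ii y)|\ge1$.
For odd $N$ and $0\le t\le1$, we have $|T_N(\ii t)|=\sinh(N\,\mathrm{arsinh}\,t)\ge\sinh(Nt/2)$.
So for $0<y\le1$, $|p(\ii y)|\ge|P_{j_0}(\ii y)|\ge\sinh(y\sqrt n/(2A))$.
This is the first claim, with $c_0=1/(2A)$.
From now on, $x$ is real.

\paragraph{Consequences of balancing.}
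By construction, $au+bv=0$ and $|u|,|v|\le|x|/r_{j-1}$.
We have $\log|1-t|\le-t$ for $t\le\frac54$, and $\log|1-t|\le-t+t^2/2$ for all $t$.
The first inequality gives
\begin{equation}\label{eq:F}
|F_j(x)|\le1\qquad\text{for }|x|\le\tfrac54r_{j-1}.
\end{equation}
The second gives, for all $x$,
\begin{equation}\label{eq:global}
\log|P_k(x)|\le\frac{x^2}2\left(\frac{N_{j_0}}{s_{j_0}^2}+\sum_{j>j_0}\frac{N_j}{s_{j-1}^2}\right)\le\frac{15x^2}{A^2}.
\end{equation}

\paragraph{Growth.}
We show by induction on $j\ge j_0$ that
\begin{equation}\label{eq:growth}
|P_j(x)|\le\left(\frac{12\max(|x|,r_j)}{\sqrt{r_js_j}}\right)^{N_j}.
\end{equation}
This holds for $j=j_0$. For $j>j_0$, let $X=\max(|x|,r_j)$.
The induction hypothesis gives $|P_{j-1}(x)|\le(24X/s_j)^N$.
Since $(1+a/b)^b\le e^a$, we also have $|F_j(x)|\le(2e)^a(X/r_j)^{a+b}\le(6X/r_j)^{a+b}$.
Now $6X/r_j\le24X/s_j$ and $a+b\ge N$.
So the product is at most $(144X^2/(r_js_j))^{N_j/2}$, which is~(\ref{eq:growth}).

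\paragraph{The new factor controls the new mean.}
Let $j>j_0$ and $x=\mu_j+t$ with $|t|\le r_j/4$.
Put $\rho=5\sqrt N$, so that $\rho\le13s_{j-1}/A\le r_{j-1}$.
Using $|1-v|^b\le e^{5a/4}$ and $|t|^a\le(4a/e)^{a/2}e^{t^2/8}$, we find
$$
|F_j(x)|\le(\rho/r_j)^a\,e^{t^2/8}\le(\rho/r_j)^{(1-\theta)N}e^{t^2/8}.
$$
Together with~(\ref{eq:growth}) for $P_{j-1}$, this gives
$$
|P_j(x)|\le\left(\frac{15\,r_j^\theta\rho^{1-\theta}}{\sqrt{r_{j-1}s_{j-1}}}\right)^Ne^{t^2/8}.
$$
Here $r_j^\theta\le\theta^{-\theta}r_{j-1}^\theta\le\frac32r_{j-1}^\theta$.
Moreover $r_{j-1}^\theta\rho^{1-\theta}\le\sqrt{r_{j-1}\rho}$, because $\theta\le\frac12$ and $\rho\le r_{j-1}$.
The quantity in parentheses is therefore at most $22.5\sqrt{13/A}<1$, and
\begin{equation}\label{eq:site}
|P_j(\mu_j+t)|\le e^{t^2/8}\qquad\text{for }|t|\le r_j/4.
\end{equation}

\paragraph{The Gaussian integrals.}
Fix $1\le j\le k$, let $l=\max(j,j_0)$, and write $x=\mu_j+t$. Note that $|\mu_j|\le r_l$.
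If $|t|\le r_l/4$, then $|P_k(x)|\le|P_l(x)|$ by~(\ref{eq:F}).
This is at most $e^{t^2/8}$, by~(\ref{eq:site}) if $j>j_0$ and by the Chebyshev bound otherwise.
If $|t|>r_l/4$, then $|x|\le5|t|$, and~(\ref{eq:global}) gives the same bound.
So $|P_k(x)|\le e^{t^2/8}$ for all $t$.

For $|x|\le1$, we use~(\ref{eq:F}) and the inequality $|T_N(s)|\le N|s|$, valid for odd $N$ and $|s|\le1$.
They give $|p(x)|\le N_{j_0}/(2s_{j_0})\le\sqrt n$.
Hence, for all $x=\mu_j+t$,
$$
p(x)^2\le\frac{2n\,e^{t^2/4}}{1+x^2}\le\frac{4n\,(1+t^2)\,e^{t^2/4}}{1+\mu_j^2}.
$$
Since $4\int(1+t^2)e^{t^2/4}\phi(t)\,\mathrm{d}t=12\sqrt2<17$, the second claim follows.

\end{document}
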